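# Young Measure Convergence of Iterative Solutions for Zeros of Accretive Operators in $L^p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an m-accretive operator with a zero in $L^p$, where $1<p<\infty$ and $p\ne2$. The averaged proximal scheme $x_{n+1}=\alpha_nx_n+(1-\alpha_n)J_{r_n}x_n$, with $\limsup\alpha_n<1$ and $\liminf r_n>0$, need not converge in norm. We prove that the whole sequence nevertheless generates a single Young measure. Thus every integral functional of $x_n$ of subcritical growth converges, and so does $\|x_n-y\|$ for every $y\in L^p$. We also prove an ergodic theorem for these functionals along bounded orbits of nonexpansive self-mappings of $L^p$, $p\ne2$. Both results are false for $p=2$. They extend to all closed convex domains exactly when $p$ is not an even integer.

2020 *Mathematics Subject Classification.* 47J25, 47H06, 47H25, 46E30.
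*Keywords and phrases.* Iterative scheme, m-accretive operator, Young measure, nonlinear ergodic theorem.

## 1. Introduction

Let $(\Omega,\mu)$ be a $\sigma$-finite measure space and $1\le p<\infty$. We write $L^p=L^p(\mu;\mathbf R^d)$, where $\mathbf R^d$ carries the Euclidean norm. A multivalued operator $A$ in a real Banach space $X$ is *accretive* if
$$\|x_1-x_2\|\le\|x_1-x_2+r(y_1-y_2)\|,\qquad y_i\in Ax_i,\ r>0 .$$
Its resolvents $J_r=(I+rA)^{-1}$ are then nonexpansive. We say that $A$ satisfies the *range condition on* a closed convex set $C$ if $D(A)\subset C\subset R(I+rA)$ for all $r>0$. When this holds with $C=X$, the operator is *m-accretive*. We put $F=A^{-1}(0)$.

Given $\alpha_n\in[0,1]$, $r_n>0$ and $x_0\in C$, consider the averaged form of the proximal point algorithm [18]:
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)J_{r_n}x_n,\qquad n\ge0. \tag{1.1}$$
Our usual assumption on the parameters is
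$$\limsup_n\alpha_n<1,\qquad \liminf_nr_n>0 . \tag{1.2}$$
Domínguez Benavides, López Acedo and Xu [9] proved weak convergence of (1.1) in several classes of uniformly convex spaces. They also proved that the metric projections of the $x_n$ onto $F$ converge strongly, and that the two limits agree if the space has Opial's property. Norm convergence of $(x_n)$ fails already in Hilbert space [10].

The model for the hypotheses of [9] is $\ell^p$, where weak convergence determines the limit of each coordinate. In $L^p[0,1]$, $p\ne2$, the duality map is not weakly continuous and Opial's property fails [16]. Weak convergence there does not determine the behaviour of $|x_n|$, of the distribution of $x_n$, or of $\|x_n-y\|$. Such quantities are described by Young measures.

Let $\mathcal G_p$ be the space of functions $g(\omega,s)$ on $\Omega\times\mathbf R^d$, measurable in $\omega$ and continuous in $s$, which have *subcritical growth*: for each $\varepsilon>0$ there is an integrable $a_\varepsilon\ge0$ with
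$$|g(\omega,s)|\le\varepsilon|s|^p+a_\varepsilon(\omega).$$
By a *Young measure* we mean a measurable family $\nu=(\nu_\omega)$ of probability measures on $\mathbf R^d$ with $\iint|s|^p\,d\nu_\omega\,d\mu<\infty$. Put
$$I_g(x)=\int_\Omega g(\omega,x(\omega))\,d\mu,\qquad \nu(g)=\int_\Omega\int_{\mathbf R^d}g(\omega,s)\,d\nu_\omega(s)\,d\mu .$$
A bounded sequence $(x_n)$ in $L^p$ *generates* $\nu$ if $I_g(x_n)\to\nu(g)$ for every $g\in\mathcal G_p$. For $p>1$ this lies between weak and norm convergence. Different subsequences of a weakly convergent sequence may generate different Young measures.

For a nonempty set $C\subset L^p$, we call the pair $(p,C)$ *admissible* in each of the following cases:

(a) $1\le p<2$;

(b) $p>2$ is not an even integer, and $C$ is closed and convex;

(c) $p>2$ and $C=L^p$.

Our main result, Theorem 4.1, says that if $(p,C)$ is admissible, $p>1$, $F\neq\emptyset$ and (1.2) holds, then the whole sequence (1.1) generates a Young measure. The same is true for $p=1$ if $\alpha_n\to0$ and $r_n\to\infty$. No compactness, order or symmetry assumption is made on $A$. Theorem 4.2 expresses the two limits studied in [9] through this measure, and Theorem 5.1 is the corresponding ergodic theorem. Section 6 shows that $p=2$ must be excluded, that even $p$ must be excluded from (b), and that convergence in measure can fail. Sections 2 and 3 contain the two halves of the proof.

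## 2. A Uniqueness Criterion for Young Measures

A *mean* is a positive linear functional $M$ on $\ell^\infty$ which assigns to each convergent sequence its limit. Limits along free ultrafilters and Banach limits are examples. We write $M^{(n)}$ when $M$ acts on the index $n$.

**Remark 2.1.** Lemma 2.1 is the usual existence theorem for Young measures (cf. [4]), with a mean in place of a subsequence. The description of limits of norms by a random measure and a constant goes back to Aldous [1] and Krivine–Maurey [13]. For $p<2$ the positivity used in Theorem 2.1 is that of the energy distance (see [20]). The exceptional role of even $p$ is familiar from the equimeasurability theorem of Plotkin and Rudin [19].

We shall use the elementary inequality
$$\big||s+t|^p-|s|^p\big|\le\varepsilon|s|^p+c_\varepsilon|t|^p,\qquad s,t\in\mathbf R^d,\ \varepsilon>0 . \tag{2.1}$$

**Lemma 2.1.** *Let $(x_n)$ be bounded in $L^p$ and let $M$ be a mean. There is a Young measure $\nu^M$, unique up to null sets, such that $M^{(n)}I_g(x_n)=\nu^M(g)$ for all $g\in\mathcal G_p$. Moreover*
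$$m_M:=M^{(n)}\|x_n\|^p-\nu^M(|s|^p)\ge0 .$$

*Proof.* The functional $g\mapsto M^{(n)}I_g(x_n)$ on $L^1(\mu;C_0(\mathbf R^d))$ is positive and has norm at most one. It is therefore represented by a unique measurable family $\nu$ of nonnegative measures of mass at most one.

Choose sets $E_R\uparrow\Omega$ of finite measure, and a continuous nonincreasing function $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $g_R=1_{E_R}\chi(|s|/R)g$. For $g=|s|^p$, monotone convergence gives $\nu(|s|^p)\le M^{(n)}\|x_n\|^p$. For $g\in\mathcal G_p$ we have $g_R\in L^1(\mu;C_0)$, and $\nu(g_R)\to\nu(g)$ by dominated convergence. Also
$$|I_g(x_n)-I_{g_R}(x_n)|\le\varepsilon\|x_n\|^p+\int_{(\Omega\setminus E_R)\cup\{|x_n|>R\}}a_\varepsilon\,d\mu .$$
By Chebyshev's inequality the last integral tends to $0$ as $R\to\infty$, uniformly in $n$. So the representation holds on $\mathcal G_p$. Taking $g(\omega,s)=a(\omega)$ with $a$ integrable shows that almost every $\nu_\omega$ has mass one. ■

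For $p>1$ let $q=p/(p-1)$ and $j(s)=|s|^{p-2}s$. Acting pointwise, $j:L^p\to L^q$ is the duality map with gauge $t^{p-1}$.

**Lemma 2.2.** *Suppose that $(x_n)$ generates $\nu$.*

(i) *If $\lim\|x_n-z\|$ exists for one $z\in L^p$, there is $m\ge0$ such that*
$$\lim_n\|x_n-y\|^p=\iint|s-y(\omega)|^p\,d\nu_\omega(s)\,d\mu+m\qquad\text{for all } y\in L^p. \tag{2.2}$$

(ii) *If $p>1$, then $x_n$ converges weakly to $\int s\,d\nu_\omega(s)$. For every $y\in L^p$, the sequence $j(x_n-y)$ converges weakly in $L^q$ to $\int j(s-y(\omega))\,d\nu_\omega(s)$.*

(iii) *If a subsequence converges in measure on a set $E$ of finite measure, then $\nu_\omega$ is a point mass for almost all $\omega\in E$, and the whole sequence converges in measure on $E$.*

*Proof.* By (2.1), $|s-y|^p-|s|^p\in\mathcal G_p$ for each $y\in L^p$. With Lemma 2.1 this gives (i). For (ii) use the integrands $h\cdot s$ with $h\in L^q$, and $h\cdot j(s-y)$ with $h\in L^p$. They belong to $\mathcal G_p$ by Young's inequality. For (iii) use $1_E\min\{1,|s-y|\}$, where $y$ is the limit of the subsequence. ■

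**Theorem 2.1.** *Suppose that $p\ge1$ is not an even integer, and let $k=\lfloor p/2\rfloor+1$. Let $(x_n)$ be bounded in $L^p$ and let $M,M'$ be means. Assume that for every choice of $M_2,\dots,M_{2k}\in\{M,M'\}$ the sequence*
$$\Lambda(n)=M_2^{(n_2)}\cdots M_{2k}^{(n_{2k})}\,\|x_n-x_{n_2}+x_{n_3}-\dots-x_{n_{2k}}\|^p \tag{2.3}$$
*converges. Then $\nu^M=\nu^{M'}$.*

*Proof.* Fix $M_1,\dots,M_{2k}\in\{M,M'\}$ and put $\epsilon_i=(-1)^{i+1}$. For each $\omega$ let $\xi_1,\dots,\xi_{2k}$ be independent random vectors, $\xi_i$ having the law $\nu^{M_i}_\omega$. Set
$$\Phi_l(\omega,t)=\mathbf E\Big|t+\sum_{i>l}\epsilon_i\xi_i\Big|^p,\qquad 0\le l\le2k .$$
For $y\in L^p$ and $l\ge1$, inequality (2.1) shows that $\Phi_l(\omega,y(\omega)+\epsilon_ls)-|s|^p$ belongs to $\mathcal G_p$. Lemma 2.1 gives
$$M_l^{(n)}\int\Phi_l(\omega,y+\epsilon_lx_n)\,d\mu=\int\Phi_{l-1}(\omega,y)\,d\mu+m_{M_l}.$$
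Applying this for $l=2k,\dots,1$, we obtain
$$M_1^{(n)}\Lambda(n)=\int_\Omega\mathbf E\Big|\sum_{i=1}^{2k}\epsilon_i\xi_i\Big|^pd\mu+\sum_{i=1}^{2k}m_{M_i}. \tag{2.4}$$

Multiply (2.4) by $-1$ once for each $i$ with $M_i=M'$, and add over all $2^{2k}$ choices. The left sides cancel, because by hypothesis they do not depend on $M_1$. The terms $m_{M_i}$ cancel, because each depends on only one choice. Hence
$$\int_\Omega\int_{\mathbf R^d}|t|^p\,d\rho_\omega(t)\,d\mu=0,\qquad \rho_\omega=(\sigma_\omega*\check\sigma_\omega)^{*k}, \tag{2.5}$$
where $\sigma_\omega=\nu^M_\omega-\nu^{M'}_\omega$ and $\check\sigma_\omega$ is its reflection in the origin.

Let
$$\psi(u)=\cos u-\sum_{i=0}^{k-1}\frac{(-1)^iu^{2i}}{(2i)!}.$$
This function has constant sign. It is $O(u^{2k})$ at zero and $O(u^{2k-2})$ at infinity. Since $2k-2<p<2k$, rotation and scaling give
$$|t|^p=c\int_{\mathbf R^d}\psi(\zeta\cdot t)\,|\zeta|^{-d-p}\,d\zeta$$
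with a constant $c\ne0$, the integral being absolutely convergent.

For almost every $\omega$, the measure $\rho_\omega$ has a finite absolute moment of order $p$ and is a convolution of $2k$ measures of total mass zero. It therefore annihilates all polynomials of degree at most $2k-2$. Its Fourier transform is $|\hat\sigma_\omega|^{2k}$. By Fubini's theorem,
$$\int|t|^p\,d\rho_\omega(t)=c\int|\hat\sigma_\omega(\zeta)|^{2k}\,|\zeta|^{-d-p}\,d\zeta .$$
Now (2.5) forces $\hat\sigma_\omega=0$, and so $\sigma_\omega=0$, for almost every $\omega$. ■

## 3. Almost-Orbits and the Duality Map

Let $C$ be a subset of a Banach space $Y$, and let $T_n:C\to C$ be nonexpansive. Write $T_{m,n}=T_{m-1}\cdots T_n$ for $m>n$. An *orbit* is a sequence with $x_{n+1}=T_nx_n$. An *almost-orbit* is a bounded sequence in $C$ such that
$$\lim_n\ \sup_{m>n}\|x_m-T_{m,n}x_n\|=0 .$$
For two almost-orbits we have $\sup_{m>n}\|x_m-y_m\|\le\|x_n-y_n\|+o(1)$. Consequently
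$$\lim_n\|x_n-y_n\|\ \text{ exists}. \tag{3.1}$$

**Remark 3.1.** Almost-orbits, and the convexity behind Lemma 3.3(i), come from the work of Bruck [8], Reich [17] and Miyadera–Kobayasi [15]. Lemma 3.2 is an asymptotic version of the stability of fixed point sets under the formation of minimal points in the sense of Beauzamy–Maurey [7]. We use it in Lemma 3.3(ii) to transfer (3.1) to the dual space. This step is what covers even exponents.

**Lemma 3.1.** ([21]) *Let $Y$ be uniformly convex, $p>1$ and $R>0$. There is a continuous strictly increasing function $\kappa_R$ with $\kappa_R(0)=0$ such that*
$$\Big\|\frac{x+y}2\Big\|^p\le\frac{\|x\|^p+\|y\|^p}2-\kappa_R(\|x-y\|),\qquad\|x\|,\|y\|\le R .$$

**Lemma 3.2.** *Let $Y$ be uniformly convex, $C$ closed and convex, and $p>1$. Let $(x_n^1),\dots,(x_n^l)$ be almost-orbits and $\lambda_1,\dots,\lambda_l>0$. Let $b_n$ be the minimizer over $C$ of*
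$$\Psi_n(y)=\sum_i\lambda_i\|y-x_n^i\|^p .$$
*Then $(b_n)$ is an almost-orbit.*

*Proof.* We may assume $\sum\lambda_i=1$. The minimizers exist and are unique. They are bounded because $\Psi_n(b_n)\le\Psi_n(x_n^1)$. Put $\beta_n=\Psi_n(b_n)$. As $n\to\infty$, uniformly in $m>n$,
$$\|T_{m,n}b_n-x_m^i\|\le\|b_n-x_n^i\|+o(1),$$
and hence
$$\beta_m\le\Psi_m(T_{m,n}b_n)\le\beta_n+o(1).$$
It follows that $(\beta_n)$ converges, and then that $\Psi_m(T_{m,n}b_n)-\beta_m\to0$ uniformly in $m>n$. Apply Lemma 3.1 to $\Psi_m$ at the midpoint of $T_{m,n}b_n$ and $b_m$. For a suitable $R$ this gives
$$2\kappa_R(\|T_{m,n}b_n-b_m\|)\le\Psi_m(T_{m,n}b_n)-\beta_m,$$
which proves the lemma. ■

**Lemma 3.3.** *Let $Y$, $C$ and $p$ be as in Lemma 3.2.*

(i) *If $(x^1_n),\dots,(x_n^{2k})$ are almost-orbits, then $\lim_n\|x_n^1-x_n^2+\dots-x_n^{2k}\|$ exists.*

(ii) *Suppose also that $Y$ is uniformly smooth, $C=Y$, and $T_n0=0$ for all $n$. Let $j$ be the duality map of $Y$ with gauge $t^{p-1}$. Then $\lim_n\|j(x_n)-j(y_n)\|$ exists for all almost-orbits $(x_n)$, $(y_n)$.*

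*Proof.* (i) For $0<t<1$, the minimizer of $t^{p-1}\|b-x\|^p+(1-t)^{p-1}\|b-y\|^p$ is $b=tx+(1-t)y$. By Lemma 3.2 the almost-orbits therefore form a convex set. Apply (3.1) to the average of the odd-numbered sequences and the average of the even-numbered ones.

(ii) The sequences $0$, $y_n/2$ and $(x_n+y_n)/2$ are almost-orbits. For $\lambda>0$ let $b_n$ minimize
$$\|b-y_n/2\|^p+\lambda\big(\|b-(x_n+y_n)/2\|^p+\|b\|^p\big).$$
Comparison with $b=y_n/2$ shows that $\sup_n\|2b_n-y_n\|=O(\lambda^{1/p})$. Since $C=Y$, the derivative vanishes at $b_n$. This reads
$$\lambda^{-1}j(2b_n-y_n)=j(x_n+y_n-2b_n)-j(2b_n). \tag{3.2}$$
The norm of the left side is $\lambda^{-1}\|2b_n-y_n\|^{p-1}$, which converges as $n\to\infty$ by Lemma 3.2 and (3.1). As $\lambda\to0$, the right side tends to $j(x_n)-j(y_n)$ uniformly in $n$, because $j$ is uniformly continuous on bounded sets. So $(\|j(x_n)-j(y_n)\|)$ is a uniform limit of convergent sequences. ■

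We now verify the hypothesis of Theorem 2.1. The remote terms of an orbit will themselves be turned into orbits by passing to an ultrapower.

**Theorem 3.1.** *Let $(p,C)$ be admissible and let $T_n:C\to C$ be nonexpansive. In case* (c), *assume that the $T_n$ have a common fixed point. Let $(x_n)$ be a bounded orbit and $\mathcal M$ a set of means. Suppose there is a bounded family $(x_{n,m})$ in $C$ such that, for each $n$,*

(i) $\lim_m\|T_nx_{n,m}-x_{n+1,m}\|=0$;

(ii) $M^{(m)}\phi(x_{n,m})=M^{(m)}\phi(x_m)$ *for all $M\in\mathcal M$ and all $\phi:C\to\mathbf R$ bounded on bounded sets.*

*Then the Young measure $\nu^M$ of $(x_n)$ is the same for all $M\in\mathcal M$.*

*Proof.* We distinguish two cases.

1°: *Case* (a) *or* (b). Let $k=\lfloor p/2\rfloor+1$ and $M_2,\dots,M_{2k}\in\mathcal M$. Using (ii) in each variable, we can write (2.3) as
$$\Lambda(n)=M_2^{(m_2)}\cdots M_{2k}^{(m_{2k})}\,\|x_n-x_{n,m_2}+\dots-x_{n,m_{2k}}\|^p .$$
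The iterated mean is a positive normalized functional on $\ell^\infty(\mathbf N^{2k-1})$. By the Riesz theorem it equals $\int\lim_{\mathcal U}(\cdot)\,d\pi(\mathcal U)$, where $\pi$ is a probability measure on the compact space of ultrafilters on $\mathbf N^{2k-1}$. The measure $\pi$ does not depend on $n$. Since means vanish on finitely supported sequences, all the coordinates $m_i$ tend to infinity along $\pi$-almost every $\mathcal U$.

Fix such a $\mathcal U$ and let $Y$ be the ultrapower of $L^p$ along $\mathcal U$. The $T_n$ act coordinatewise, as nonexpansive self-mappings of the ultrapower $C_{\mathcal U}$. By (i), the classes $w^i_n=(x_{n,m_i})_{\mathcal U}$ form a bounded orbit in $C_{\mathcal U}$ for each $i$. So does $(x_n)$, and
$$\lim_{\mathcal U}\|x_n-x_{n,m_2}+\dots-x_{n,m_{2k}}\|=\|x_n-w^2_n+\dots-w_n^{2k}\|_Y .$$
In case (a) we have $k=1$, and the right side is nonincreasing in $n$. In case (b) it converges by Lemma 3.3(i), since $Y$ is uniformly convex and $C_{\mathcal U}$ is closed and convex. By dominated convergence with respect to $\pi$, the sequence $\Lambda(n)$ converges. Theorem 2.1 applies.

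2°: *Case* (c). The class $\mathcal G_p$ is invariant under the translations $s\mapsto s+z(\omega)$, $z\in L^p$. So we may take the common fixed point to be $0$. Let $M\in\mathcal M$, and form $\pi$, $Y$ and $w_n=(x_{n,m})_{\mathcal U}$ as above, with one index $m$.

The space $Y$ is uniformly convex and uniformly smooth. The ultrapower of $L^q$ embeds isometrically in $Y^*$, and the duality map of $Y$ acts coordinatewise. By Lemma 3.3(ii),
$$\lim_{\mathcal U}\|j(x_n)-j(x_{n,m})\|_q=\|j(x_n)-j(w_n)\|_{Y^*}$$
converges as $n\to\infty$. Integrating its $q$-th power and using (ii), we find that $M^{(m)}\|j(x_n)-j(x_m)\|_q^q$ converges.

Since $1<q<2$, Theorem 2.1 applies to $(j(x_n))$ in $L^q$, with $k=1$. Thus $M^{(n)}I_h(j(x_n))$ is independent of $M\in\mathcal M$ for each $h\in\mathcal G_q$. Given $g\in\mathcal G_p$, take $h(\omega,t)=g(\omega,|t|^{q-2}t)$. Then $h\in\mathcal G_q$ and $I_h(j(x_n))=I_g(x_n)$. ■

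## 4. Convergence of the Iterative Scheme

**Remark 4.1.** Weak convergence theorems for the proximal and Mann iterations which cover $L^p$, $1<p<\infty$, go back to Reich [17]; see also [9, Theorem 3.2]. In the present terms they concern integrands that are linear in $s$.

**Theorem 4.1.** *Let $C\subset L^p$ be closed and convex, with $(p,C)$ admissible. Let $A$ be an accretive operator satisfying the range condition on $C$, with $F\ne\emptyset$. Assume either*

(i) *$p>1$ and* (1.2) *holds, or*

(ii) *$p=1$, $\alpha_n\to0$ and $r_n\to\infty$.*

*Then the sequence* (1.1) *generates a Young measure, and* (2.2) *holds. In particular this is so for every m-accretive operator with a zero in $L^p$, $p\ne2$, under these conditions on the parameters.*

*Proof.* Put $T_n=\alpha_nI+(1-\alpha_n)J_{r_n}$, $u_n=J_{r_n}x_n$ and $a_n=(x_n-u_n)/r_n\in Au_n$. Fix $z\in F$. It is a common fixed point of the $T_n$, so $\|x_n-z\|$ decreases to a limit $\ell$.

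In case (i), the inequality
$$(1-\alpha_n)\big(\|x_n-z\|-\|u_n-z\|\big)\le\|x_n-z\|-\|x_{n+1}-z\|$$
shows that $\|u_n-z\|\to\ell$. Accretivity gives
$$\|u_n-z\|\le\Big\|u_n-z+\frac{r_n}2a_n\Big\|=\Big\|\frac{x_n+u_n}2-z\Big\| .$$
By uniform convexity $x_n-u_n\to0$. Hence $a_n\to0$ and $x_{n+1}-u_n\to0$. In case (ii) these last two facts follow directly from boundedness.

For fixed $r>0$ we have $u_n=J_r(u_n+ra_n)$, so $\|u_n-J_ru_n\|\le r\|a_n\|$. Therefore
$$\lim_m\|x_m-J_rx_m\|=0\qquad\text{for all }r>0. \tag{4.1}$$
Thus Theorem 3.1 applies with $x_{n,m}=x_m$ and with $\mathcal M$ the set of all means. For $g\in\mathcal G_p$, the bounded sequence $I_g(x_n)$ has the same limit $\nu(g)$ along every free ultrafilter, so it converges. Formula (2.2) follows from Lemma 2.2(i). ■

By Lemma 2.2(ii), for $p>1$ the sequence $j(x_n-y)$ converges weakly for every $y$, even where $j$ is not weakly continuous. We can also identify both limits considered in [9, Theorem 3.3] without Opial's property.

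**Theorem 4.2.** *Let $1<p<\infty$, $p\neq2$, let $A$ be m-accretive in $L^p$ with $F\ne\emptyset$, and assume* (1.2). *Let $\nu$ be the Young measure generated by* (1.1), *and let $P$ be the metric projection onto $F$. Then*

(i) *$x_n$ converges weakly to the function $\omega\mapsto\int s\,d\nu_\omega(s)$;*

(ii) *$Px_n$ converges strongly to the function $c$ for which $c(\omega)$ minimizes $t\mapsto\int|s-t|^p\,d\nu_\omega(s)$ almost everywhere.*

*Proof.* Part (i) is Lemma 2.2(ii). The function $\tau(y)=\lim\|x_n-y\|^p$ is continuous and coercive on $L^p$. By Lemma 3.1 it is uniformly convex on bounded sets. So it has a unique minimizer $c$, and every minimizing sequence converges to $c$. Differentiating (2.2) gives $\int j(s-c(\omega))\,d\nu_\omega(s)=0$ almost everywhere, which is the description of $c$ in (ii).

By (4.1), $\tau(J_1c)\le\tau(c)$. Hence $J_1c=c$, that is, $c\in F$. Since distances to points of $F$ do not increase along the sequence,
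$$\tau(Px_n)\le\|x_n-Px_n\|^p\le\|x_n-c\|^p\to\tau(c).$$
Thus $Px_n\to c$. ■

**Remark 4.2.** An m-accretive operator in a closed subspace $C$ of $L^p$ satisfies the range condition on $C$. For example, let $D\subset\mathbf R^d$ be bounded and open, and norm $W_0^{1,p}(D)$ by $\|\nabla u\|_p$, where $p>1$ is not an even integer. Under (1.2), Theorem 4.1 shows that for every m-accretive operator with a zero in this space, the gradients $\nabla x_n$ generate a Young measure.

## 5. Convergence of Ergodic Averages

**Remark 5.1.** Baillon [3] proved that the Cesàro means of a bounded orbit of a nonexpansive self-mapping of a closed convex subset of $L^p$, $1<p<\infty$, converge weakly; see also [8, 17]. Strong convergence can fail, even for firmly nonexpansive mappings in Hilbert space [6]. The closest result known to us for nonlinear integrands is that of Krengel and Lin [12]. They obtain convergence in distribution of the iterates of order preserving mappings that are nonexpansive in $L^1$ and decrease the $L^\infty$ norm. The next theorem assumes nonexpansiveness in one norm only.

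**Theorem 5.1.** *Let $(p,C)$ be admissible, let $T:C\to C$ be nonexpansive, and let $(T^nx)$ be a bounded orbit. There is a Young measure $\nu$ such that, for every $g\in\mathcal G_p$,*
$$\lim_{N\to\infty}\frac1N\sum_{n=i}^{i+N-1}I_g(T^nx)=\nu(g)\qquad\text{uniformly in } i\ge0 .$$

*Proof.* In case (c), the asymptotic center of the orbit is a fixed point of $T$. Apply Theorem 3.1 with $T_n=T$, $x_{n,m}=T^{n+m}x$, and $\mathcal M$ the set of Banach limits. Its hypothesis (i) is trivial, and (ii) is shift invariance. Thus all Banach limits of $(I_g(T^nx))$ equal $\nu(g)$, for one Young measure $\nu$. By Lorentz's theorem [14], all Banach limits of a bounded sequence agree exactly when its shifted Cesàro means converge uniformly to the common value. ■

**Corollary 5.1.** *Let $A$ be m-accretive in $L^p$, $1\le p<\infty$, $p\ne2$. Let $u:[0,\infty)\to L^p$ be a bounded mild solution of $u'+Au\ni0$. Then $\lim_{t\to\infty}t^{-1}\int_0^tI_g(u(\theta))\,d\theta$ exists for every $g\in\mathcal G_p$.*

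*Proof.* Let $S(t)$ be the semigroup generated on $C=\overline{D(A)}$. For $p<2$ take $T=S(1)$. For $p>2$ the set $C$ is convex [5], and the pointwise weak limit $R$ of $J_{1/n}$ along a free ultrafilter is a nonexpansive retraction of $L^p$ onto $C$. In this case take $T=S(1)R$ on $L^p$. For each $\theta\in[0,1]$, Theorem 5.1 applies to the orbit $(u(n+\theta))$. Integrate over $\theta$ and use dominated convergence. ■

## 6. Sharpness of the Results

In this section $d=1$. Let $\gamma$ be the standard Gaussian product measure on $\mathbf R^{\mathbf N}$, with coordinates $z_1,z_2,\dots$. This probability space is isomorphic to $[0,1]$ with Lebesgue measure.

**Remark 6.1.** The construction below follows a path through successive coordinate planes, as in Hundal's example [11]. The Hilbert space projections are replaced by averaged two-point rearrangements (see [2]), which are nonexpansive in every $L^p$.

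**Lemma 6.1.** *Let $1<p<\infty$ and $\delta>0$, and assume* (1.2). *Let $G\in C^2(\mathbf R)$ be nondecreasing, with $G,G',G''$ bounded. There is a Lipschitz m-accretive operator $A$ on $L^p(\gamma)$, vanishing on the constant functions, such that some sequence* (1.1) *has a subsequence with*
$$\|x_{m_i}-G(z_i)\|\le\delta,\qquad i\ge1 .$$

*Proof.* Let $(e_i)$ be the coordinate vectors. Put
$$a_i(\theta)=e_i\cos\theta+e_{i+1}\sin\theta,\qquad u_i(\theta)=G(\langle a_i(\theta),z\rangle).$$
Taylor's formula gives a constant $K$, independent of $i$ and $\theta$, such that for $h>0$
$$\|u_i(\theta+h)-u_i(\theta)\|\le Kh,\qquad\|u_i(\theta+h)+u_i(\theta-h)-2u_i(\theta)\|\le Kh^2 .$$
Choose integers $N_i\ge2$ and put $h_i=\pi/(2N_i)$. Number the pairs $(i,\theta)$, where $\theta=h_i,2h_i,\dots,(N_i-1)h_i$, in lexicographic order by $k=1,2,\dots$. To the $k$-th pair associate
$$f_k=u_i(\theta-h_i),\qquad \bar f_k=\tfrac12\big(u_i(\theta-h_i)+u_i(\theta+h_i)\big),\qquad v_k=a_i'(\theta).$$
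Since $u_i(\pi/2)=u_{i+1}(0)$, we have
$$\sum_k\|\bar f_k-f_{k+1}\|\le K\sum_i(N_ih_i^2+h_i).$$
We choose the $N_i$ so large that the right side is at most $\delta/3$.

Let $z^*=z-2\langle v_k,z\rangle v_k$, and define
$$P_kf(z)=\begin{cases}f(z)&\text{if }(f(z)-f(z^*))\langle v_k,z\rangle\ge0,\\ \frac12(f(z)+f(z^*))&\text{otherwise.}\end{cases}$$
On each pair $\{z,z^*\}$ this is a continuous map of $\mathbf R^2$, equal to the identity on one half-plane and to averaging on the other. It is nonexpansive for the $\ell^p$ norm. The reflection preserves $\gamma$, so $P_k$ is nonexpansive on $L^p(\gamma)$. Its fixed points form a convex set containing the constants. As $G$ is nondecreasing, this set also contains $G(\langle a,z\rangle)$ whenever $\langle a,v_k\rangle\ge0$.

For $l<k$ we have $\langle a_i(\theta\pm h_i),v_l\rangle\ge0$. Indeed, if the $l$-th pair is $(i',\theta')$, this product equals $\sin(\theta\pm h_i-\theta')$ for $i'=i$, equals $\cos(\theta\pm h_i)\cos\theta'$ for $i'=i-1$, and is zero otherwise. Furthermore, the $k$-th reflection interchanges $u_i(\theta-h_i)$ and $u_i(\theta+h_i)$, and $\langle a_i(\theta-h_i),v_k\rangle<0$. Hence, for $f$ on the segment $[f_k,\bar f_k]$,
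$$P_lf=f\quad(l<k),\qquad P_kf=\bar f_k . \tag{6.1}$$

Put $A=\sum_k\varepsilon_k(I-P_k)$, where $\varepsilon_1=1$ and $0<\varepsilon_{k+1}\le\varepsilon_k/2$ will be chosen below. This is a positive multiple of $I-T$ with $T$ nonexpansive, so it is Lipschitz and m-accretive. With $B=\sup|G|$, (6.1) gives
$$\|Af-\varepsilon_k(f-\bar f_k)\|\le4B\varepsilon_{k+1},\qquad f\in[f_k,\bar f_k]. \tag{6.2}$$

Let $n_1=0$, and suppose that $n_k$ and $\varepsilon_k$ have been chosen. Start from $f_k$ at time $n_k$ and run (1.1) for the affine operator $f\mapsto\varepsilon_k(f-\bar f_k)$. The iterates and their resolvents stay on $[f_k,\bar f_k]$. At each step the distance to $\bar f_k$ is multiplied by $\alpha_n+(1-\alpha_n)/(1+\varepsilon_kr_n)$. By (1.2), this distance is at most $2^{-k}\delta/3$ at some time $n_{k+1}>n_k$. Now choose $\varepsilon_{k+1}$ so small that
$$4B\varepsilon_{k+1}\sum_{n_k\le n<n_{k+1}}r_n\le2^{-k}\delta/3 .$$

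By (6.2), each of these steps differs by at most $4B\varepsilon_{k+1}r_n$ from the step of (1.1) for $A$ taken from the same point. The latter steps are nonexpansive, so the errors at most add up. Hence the sequence (1.1) for $A$ with $x_0=f_1$ satisfies $\|x_{n_k}-f_k\|\le\delta$ for all $k$. Every $G(z_i)=u_i(0)$ occurs among the $f_k$. ■

**Theorem 6.1.** *Let $1<p<\infty$, $p\ne2$, and assume* (1.2). *There are an m-accretive operator with a zero in $L^p[0,1]$ and a sequence* (1.1) *such that the strong limit of $(Px_n)$ differs from the weak limit of $(x_n)$. No subsequence of this sequence converges in measure.*

*Proof.* Let $G_0$ be the nondecreasing step function for which $G_0(z_1)$ takes the values $-1$ and $2$ with probabilities $2/3$ and $1/3$. Its mean is zero. The derivative of $t\mapsto\|G_0(z_1)-t\|^p$ at $0$ is $-p(2^{p-1}-2)/3\ne0$. Smoothing and recentering, we obtain $G$ as in Lemma 6.1, with $G(z_1)$ of mean zero, and numbers $t\in\mathbf R$, $\delta>0$ such that
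$$\|G(z_1)-t\|+3\delta<\|G(z_1)\| .$$
Take $A$ and $(x_n)$ from the lemma, and let $x$ be the weak limit. The independent functions $G(z_i)$ tend weakly to $0$, so $\|x\|\le\delta$. Consequently
$$\lim\|x_n-x\|\ge\|G(z_1)\|-2\delta>\|G(z_1)-t\|+\delta\ge\lim\|x_n-t\| .$$
Since the constant $t$ belongs to $F$, the projections $Px_n$ cannot converge to $x$. If a subsequence converged in measure, almost every $\nu_\omega$ would be a point mass by Lemma 2.2(iii). The two limits in Theorem 4.2 would then agree. ■

Thus Opial's property cannot be dropped from [9, Theorem 3.3(ii)], and Theorem 4.1 cannot be improved to convergence in measure. It remains to justify the restrictions on $p$.

**Theorem 6.2.** *Let $p$ be an even integer and assume* (1.2). *The conclusions of Theorems 4.1 and 5.1 fail for suitable operators on closed subspaces $C$ of $L^p[0,1]$. For $p=2$ they fail with $C=L^2[0,1]$.*

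*Proof.* Gauss–Hermite quadrature provides a probability law $\lambda$, with finite support $\Sigma$, which has the same moments up to order $p$ as the standard Gaussian law. Let $(\xi_i)$ be independent functions on $[0,1]$, each having one of these two laws. Expanding the $p$-th power shows that $\|\sum t_i\xi_i\|_p$ is a fixed multiple of $(\sum t_i^2)^{1/2}$. Let $C$ be their closed span, and let $g(s)=\min\{1,\operatorname{dist}(s,\Sigma)\}$. Then $I_g(\xi_i)$ is zero if $\xi_i$ has law $\lambda$, and is a fixed positive number otherwise.

For Theorem 5.1, let $T$ be the linear isometry of $C$ with $T\xi_i=\xi_{i+1}$. Alternate the two laws on blocks of rapidly increasing length. The Cesàro means of $I_g(T^n\xi_1)$ then diverge.

For Theorem 4.1, apply Lemma 6.1 in $H=L^2(\gamma)$, with $G$ nonconstant and $\delta$ small. This gives an operator $A$ and a bounded sequence (1.1) with a separated subsequence. By weak compactness and Gram–Schmidt, a further subsequence has the form $x+\ell\phi_i+o(1)$, where $\ell>0$ and $(\phi_i)$ is orthonormal.

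Extend $(\phi_i)$ to an orthonormal basis of $H$. Let $U:H\to C$ be the linear bijection which sends $\ell$ times the basis vectors to independent functions as above. Choose the laws so that $U(\ell\phi_i)$ is Gaussian for even $i$ and has law $\lambda$ for odd $i$. Since $U$ is a multiple of an isometry, the operator
$$\tilde Ay=UA(x+U^{-1}y),\qquad y\in C,$$
is accretive, satisfies the range condition on $C$, and has a zero. The sequence $y_n=U(x_n-x)$ satisfies (1.1) for $\tilde A$, and $I_g(y_n)$ has two distinct cluster values.

When $p=2$, compose $T$ and $\tilde A$ with the orthogonal projection onto $C$. This gives a nonexpansive mapping and an m-accretive operator on $L^2[0,1]$ with the same iterates. ■
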